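\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\BB}{\boldsymbol{B}}

\begin{document}
\title{Profit Maximization and Concave DR-submodular Maximization: A Square-Root Law on the Integer Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Square-Root Law on the Integer Lattice}
\institute{}
\maketitle

\begin{abstract}
The optimal approximation ratio for non-monotone DR-submodular maximization over $\{0,\dots,B\}^n$ is $1/2$, and this guarantee has been proposed for profit maximization in the bipartite influence model. That profit function has a second property: it agrees on the lattice with a concave function. We determine what this property is worth when only integer points can be queried. For non-negative functions that are both DR-submodular and concave, the optimal ratio in high dimension is $1-\Theta(1/\sqrt B)$. If concavity holds only up to a factor $1+\eta$, it is $1-\Theta(B^{-1/2}+\eta^{1/3})$. For concave functions without diminishing returns it is $1-\Theta(\min\{1,\sqrt{(\log n)/B}\})$ whenever $B\le n^{1/5}$. The algorithms use $\mathrm{poly}(n,\log B)$ queries and extend to every convex constraint that contains a large cube. On a box, $O(n)$ queries suffice for DR-submodular functions at fixed accuracy. We also obtain a guarantee for profit maximization that does not assume the profit to be non-negative.
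\end{abstract}

\section{Introduction}

Many allocation problems ask how many units of each of $n$ resources to use, where each further unit helps less than the one before. Their objectives are DR-submodular functions on the integer lattice \cite{sy15}. For non-negative DR-submodular functions on $\{0,\dots,B\}^n$, double greedy gives a $1/2$-approximation \cite{bfns}, and no better constant is possible with polynomially many value queries \cite{fmv,von}. Work on the lattice problem has therefore treated a large capacity $B$ as a threat to the running time, and has reduced the number of queries from $O(nB)$ to $O(n\log B)$ \cite{sy17,en,gu}.

Gu, Gao, Huang and Wu \cite{gu} motivate this problem by profit maximization in social networks. An advertiser repeats a message on several channels and pays for each trial. We ask whether $1/2$ is really the limit for objectives of this kind, and show that a large capacity makes them almost optimally solvable.

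The reason is that the profit is the restriction of a concave function. It is not clear that an algorithm can use this fact. The oracle evaluates only whole numbers of trials, so it gives neither values nor supergradients of the concave extension. Moreover, \emph{every} function on $\{0,1\}^n$ has a concave extension, so concavity alone restricts nothing inside a unit cell. Table~\ref{tab} shows how much can be gained. To our knowledge, its last three rows are the first bounds for these classes that hold when $B$ is small compared with $n$.

\begin{table}[h]
\centering
\caption{Optimal loss (one minus the ratio) for non-negative functions on $\{0,\dots,B\}^n$ with polynomially many integer queries. The upper bounds hold for all $n$. The lower bounds hold for large $n$, with $B\le n^{1/5}$ in the second row and with $B,\eta$ fixed in the others.}\label{tab}
\begin{tabular}{l@{\quad}l@{\quad}l}
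\hline
Class & Loss & Source\\
\hline
DR-submodular & $1/2$ & \cite{bfns,fmv,en}\\
concave & $\Theta(\min\{1,\sqrt{(\log n)/B}\})$ & Theorems \ref{thm:conc}, \ref{thm:hardconc}\\
DR-submodular and concave & $\Theta(B^{-1/2})$ & Theorems \ref{thm:main}, \ref{thm:hard}\\
DR-submodular and $\eta$-concave & $\Theta(B^{-1/2}+\eta^{1/3})$ & Theorems \ref{thm:main}, \ref{thm:hard}\\
\hline
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We give a binary search that computes an approximate supergradient of the concave extension from integer queries. It yields a deterministic $(1-5/\sqrt b)$-approximation under any convex constraint that contains a cube of side $b$. The function need not be monotone, and the constraint need not be down-closed.
\item On a box with capacities at least $36/\varepsilon^2$, we obtain the ratio $1-\varepsilon$ with $O_\varepsilon(n)$ queries.
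\item For profit maximization with no sign assumption, we lose only an $\varepsilon$ fraction of the optimal strategy's influence and the cost of $16/\varepsilon$ trials per channel.
\item We show that dropping DR-submodularity multiplies the loss by $O(\sqrt{\log n})$.
\item We prove lower bounds that match all of these losses up to constant factors.
\end{itemize}

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 shows that the profit function is concave. Section 5 presents the algorithms, Section 6 proves the lower bounds, and Section 7 concludes.

\section{Related Work}

The threshold $1/2$ for set functions is due to Feige et al.\ \cite{fmv} and Buchbinder et al.\ \cite{bfns}. The hard functions depend only on two block averages, so their smooth versions \cite{von} apply to every $B$. Soma and Yoshida \cite{sy17} gave a fast lattice version of double greedy. Ene and Nguyen \cite{en} obtained $1/2$ with $O(n\log B)$ queries, which is also the bound stated in \cite{gu}. Niazadeh et al.\ \cite{nrw} treated continuous boxes. For monotone budget allocation the optimal ratio is $1-1/e$ \cite{agt,soma14}. For continuous non-monotone problems over down-closed sets, Chen et al.\ \cite{chen} recently characterized the optimal ratio, which is below $0.471$. For a monotone submodular gain $\sigma$ and a linear cost $\delta$, the known guarantees against a solution $o$ are $(1-1/e)\sigma(o)-\delta(o)$ \cite{hfwk} and $\sigma(o)-\delta(o)-\delta(o)\ln(\sigma(o)/\delta(o))$ \cite{jin}. None of these improves as the capacities grow. Mitra et al.\ \cite{mfk} study \emph{sums} of a DR-submodular and a concave function, whereas we study the intersection of the two classes.

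Larson et al.\ \cite{llpw} and Veselov et al.\ \cite{ves} optimize convex and related functions from integer queries alone. Their methods are exact, but have no polynomial query bound when the dimension grows. The narrower $\mathrm{L}^\natural$- and $\mathrm{M}^\natural$-concave classes can be maximized exactly in polynomial time \cite{mur}. One can also regard rounding as noise and use methods for approximately concave functions \cite{blnr,rl}. These need noise that is polynomially small in $n$, and hence $B$ polynomially large.

We borrow several tools. Obtaining a supergradient from finite differences at a random point goes back to Lee et al.\ \cite{lsv}, and Laplace noise is used as in \cite{kv}. The way we interpolate two marginal gains resembles the equilibrium condition of \cite{nrw}. Passing an affine comparison inequality to online gradient ascent \cite{zin} is the approach of \cite{pa,chen}. Our main lower bound hides a partition with Vondr\'ak's cutoff \cite{von}. As in \cite{chen}, it needs symmetry only to first order. The new difficulty is to hide the optimum while keeping the function concave.

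\section{Preliminaries}

Let $X=[\zero,\BB]\subset\mathbb{R}^n$ be a box with positive integer sides, and let $B=\max_iB_i$. A \emph{lattice point} is a point of $X\cap\mathbb{Z}^n$. Let $\chi_i$ be the $i$th unit vector. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, coordinatewise for vectors. For a function $f$ on lattice points put
\[
\Delta_if(x)=f(x+\chi_i)-f(x),\qquad \Delta f=(\Delta_1f,\dots,\Delta_nf).
\]
The function is \emph{DR-submodular} if $\Delta_if(x)\ge\Delta_if(y)$ whenever $x\le y$ and both sides are defined. Equivalently, $\Delta_i\Delta_jf\le0$ for all $i,j$, including $i=j$.

\begin{definition}
A function on lattice points is \emph{concave} if it is the restriction of a concave function on $X$. A function $f\ge0$ is \emph{$\eta$-concave} if some concave $\hat f:X\to\mathbb{R}$ satisfies $f\le\hat f\le(1+\eta)f$ at all lattice points.
\end{definition}

We take $\hat f$ to be the least concave majorant. Thus $\hat f(z)$ is the maximum of $\E f(x)$ over random lattice points $x$ with mean $z$. It is non-negative and polyhedral, so it has a supergradient at every point of $X$. The formula also shows that concavity is preserved under limits, and that $\hat f$ is monotone if $f$ is.

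We consider the problem
\[
\OPT=\max\{f(x):x\in\K\cap\mathbb{Z}^n\},
\]
where $f\ge0$ at all lattice points and $\K\subseteq X$ is a closed convex set with a separation oracle. The value oracle for $f$ accepts \emph{only lattice points}. Real arithmetic has unit cost, and $\eta$ is known. We are also given an inner box
\[
Q=q+[\zero,bh]\subseteq\K,\qquad b\in\mathbb{Z}_{\ge1},\quad h\in\mathbb{Z}_{\ge1}^n,
\]
and we put $\Lambda=\max_iB_i/h_i$. With $h=\one$ this is a cube of side $b$. If $\K=X$, then for any $b\le\min_iB_i$ we may take $q=\zero$ and $h_i=\lfloor B_i/b\rfloor$, which gives $\Lambda\le2b$.

\section{Profit Maximization Problem}

In the bipartite influence model \cite{agt} there are $n$ channels, and each customer $t$ follows a set $\Gamma(t)$ of them. The $i$th trial on channel $s$ costs $\delta_s\ge0$ and independently activates each follower with probability $p_s^i$. As in \cite{gu}, we assume $p_s^1\ge p_s^2\ge\cdots$. A strategy $x$ makes $x_s$ trials on channel $s$, and its expected influence is
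\[
\sigma(x)=\sum_t\Big(1-\prod_{s\in\Gamma(t)}\prod_{i=1}^{x_s}(1-p_s^i)\Big).
\]

\begin{definition}[Profit Maximization \cite{gu}]
Find an integer strategy $\zero\le x\le\BB$ that maximizes the profit $\sigma(x)-\delta\cdot x$.
\end{definition}

The influence is monotone, and both influence and profit are DR-submodular \cite{gu}. Concavity of the continuous budget allocation objective is known \cite{sj}, and the same calculation covers decreasing probabilities.

\begin{theorem}\label{thm:pm}
The influence and the profit are concave.
\end{theorem}

\begin{proof}
By taking limits we may assume that all $p_s^i<1$. Let $H_s$ be the piecewise linear interpolation of $k\mapsto-\sum_{i\le k}\ln(1-p_s^i)$. Its slopes are non-increasing, so it is concave. Now
\[
\sigma(x)=\sum_t\Big(1-\exp\Big(-\sum_{s\in\Gamma(t)}H_s(x_s)\Big)\Big).
\]
Each term is an increasing concave function of a concave function. Subtracting a linear cost preserves concavity.\qed
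\end{proof}

If a non-negative concave extension can be evaluated at fractional points, the problem is easy. We maximize the extension over $\K$ to get a point $p$, and output any lattice point of $(1-1/b)p+Q/b$. This loses only a $1/b$ fraction. The oracle model of \cite{sy17,en,gu} does not allow such evaluations, and we shall see that the loss there is of order $1/\sqrt b$.

\section{Algorithm}

At a lattice point, the forward and backward differences confine each coordinate of a supergradient to an interval. These intervals may be long. Our plan is to find, near any given $p\in\K$, a lattice point at which their weighted total length is small. This gives a cutting plane at $p$.

For $\lambda\in(0,1)$ and $p\in\K$ define
\begin{align*}
N(p)&=(1-\lambda)p+\lambda Q\subseteq\K,& a&=\lceil(1-\lambda)p+\lambda q\rceil,\\
\theta_i&=p_i/B_i,& \omega_i&=(1-\lambda)B_i\theta_i(1-\theta_i).
\end{align*}
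Since $Q\subseteq X$, every $x\in N(p)$ satisfies
\begin{equation}\label{eq:omega}
\omega_i\le\min\{x_i,B_i-x_i\}.
\end{equation}
For a DR-submodular function the intervals telescope along an increasing chain. Algorithm~\ref{alg} finds a good link of the chain by binary search.

\begin{algorithm}[htbp]
\caption{Binary Search Cut}\label{alg}
\textbf{Input:} $p\in\K$\\
\textbf{Assumption:} $f\ge0$ is DR-submodular and $\eta$-concave, and $b\ge36$
\begin{algorithmic}[1]
\STATE $w\leftarrow\lceil\sqrt b\,\rceil$, $\lambda\leftarrow(2w+3)/b$, $l\leftarrow0$, $r\leftarrow w$
\STATE Write $y^j=a+(2j+1)h$ and $\psi(j)=\omega\cdot\Delta f(y^j)$, evaluated only when needed.
\WHILE{$r-l>1$}
\STATE $k\leftarrow\lfloor(l+r)/2\rfloor$
\IF{$(\psi(l)-\psi(k))/(k-l)\le(\psi(k)-\psi(r))/(r-k)$}
\STATE $r\leftarrow k$
\ELSE
\STATE $l\leftarrow k$
\ENDIF
\ENDWHILE
\STATE $g_i\leftarrow(1-\theta_i)\Delta_if(y^l)+\theta_i\Delta_if(y^r)$ for all $i$
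\STATE $y\leftarrow$ the point of largest value among $y^0$, $y^w$ and $y^l+h$
\RETURN $(y,g)$
\end{algorithmic}
\end{algorithm}

Since $b\ge36$, we have $\lambda+1/b\le3/\sqrt b$. The box $[y^0-h,y^w+h]$ lies in $N(p)$, because $\one+(2w+2)h\le\lambda bh$. So the algorithm makes $O(n\log b)$ queries, all at feasible points. Its analysis takes three lemmas.

\begin{lemma}\label{lem:dr}
If $f\ge0$ is DR-submodular and $y\le\BB-\one$ is a lattice point, then
\[
y\cdot\Delta f(y)^+\le f(y)\qquad\text{and}\qquad(\BB-y)\cdot\Delta f(y)^-\le f(y).
\]
\end{lemma}

\begin{proof}
Starting at $y$, lower to zero every coordinate $i$ with $\Delta_if(y)>0$, one unit at a time. Each step in coordinate $i$ loses at least $\Delta_if(y)$, and the final value is non-negative. For the second inequality, raise to $B_i$ every coordinate with $\Delta_if(y)<0$.\qed
\end{proof}

The next lemma turns intervals into a cut. It does not use DR-submodularity.

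\begin{lemma}\label{lem:interval}
Let $x\in N(p)$, $A\in\mathbb{R}$ and vectors $L\le U$ satisfy
\begin{equation}\label{eq:interval}
\hat f(x+v)\le A+U\cdot v^+-L\cdot v^-\qquad\text{whenever }x+v\in X.
\end{equation}
Put $g_i=(1-\theta_i)U_i+\theta_iL_i$. Then for all $z\in X$,
\[
(1-\lambda)\hat f(z)\le A+\omega\cdot(U-L)+(1-\lambda)\,g\cdot(z-p).
\]
\end{lemma}

\begin{proof}
Let $v=(1-\lambda)(z-p)$. Then $x+v\in(1-\lambda)z+\lambda Q$, so concavity and non-negativity give $\hat f(x+v)\ge(1-\lambda)\hat f(z)$. Moreover,
\[
U\cdot v^+-L\cdot v^--g\cdot v=\sum_i\big(\theta_iv_i^++(1-\theta_i)v_i^-\big)(U_i-L_i).
\]
We have $v_i^+\le(1-\lambda)B_i(1-\theta_i)$ and $v_i^-\le(1-\lambda)B_i\theta_i$, and at most one of them is nonzero. So the coefficient of $U_i-L_i$ is at most $\omega_i$.\qed
\end{proof}

\begin{lemma}\label{lem:cut}
Let $\kappa=1+2/w+(1+\Lambda)\eta$. The output of Algorithm~\ref{alg} satisfies
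\begin{equation}\label{eq:cut}
(1-\lambda)\hat f(z)\le\kappa f(y)+(1-\lambda)\,g\cdot(z-p)\qquad\text{for all }z\in X.
\end{equation}
\end{lemma}

\begin{proof}
The average drop $(\psi(l)-\psi(r))/(r-l)$ never increases during the search. At the end $r=l+1$. Put $U=\Delta f(y^l)$ and $L=\Delta f(y^r)$, so that $L\le U$. By (\ref{eq:omega}) and Lemma~\ref{lem:dr},
\[
\omega\cdot(U-L)\le\frac{\psi(0)-\psi(w)}{w}\le\frac{f(y^0)+f(y^w)}{w}\le\frac{2f(y)}{w}.
\]
Let $x=y^l+h$, the center of the box $[y^l,y^r]$. By Lemma~\ref{lem:interval} it suffices to prove (\ref{eq:interval}) with $A=(1+(1+\Lambda)\eta)f(x)$.

If $x+v\in X$ then $|v_i|\le\Lambda h_i$, so $x-v/\Lambda\in[y^l,y^r]$. Round each coordinate of this point randomly to an adjacent integer, preserving its mean, and call the result $x'$. Every marginal gain in direction $i$ inside $[y^l,y^r]$ lies in $[L_i,U_i]$. Walking from $x$ to $x'$ by unit steps gives
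\[
f(x')\ge f(x)+L\cdot(x'-x)^+-U\cdot(x'-x)^-.
\]
Each $x_i'-x_i$ is zero or has the sign of $-v_i$. Taking expectations, we obtain
\[
\hat f(x-v/\Lambda)\ge f(x)-(U\cdot v^+-L\cdot v^-)/\Lambda.
\]
Concavity on the line through $x$ gives $\hat f(x+v)\le(1+\Lambda)\hat f(x)-\Lambda\hat f(x-v/\Lambda)$. Together with $\hat f(x)\le(1+\eta)f(x)$, this proves (\ref{eq:interval}).\qed
\end{proof}

We state the main guarantee with an optional linear cost.

\begin{theorem}\label{thm:main}
Let $f\ge0$ be DR-submodular and $\eta$-concave, and let $b\ge36$. Let $\delta\in\mathbb{R}_+^n$ and $D=\max_{z\in Q}\delta\cdot z$. A deterministic algorithm makes $O(n^3\log b\,\log(nB))$ queries, all in $\K$, and finds a lattice point $y\in\K$ such that for every lattice point $o\in\K$,
\[
f(y)-\delta\cdot y\ \ge\ \Big(1-\frac5{\sqrt b}-(1+\Lambda)\eta\Big)f(o)-\delta\cdot o-\frac{3D}{\sqrt b}.
\]
In particular, for $\eta=0$ and $\delta=\zero$ it is a $(1-5/\sqrt b)$-approximation.
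\end{theorem}

\begin{proof}
Run the central-cut ellipsoid method \cite{gls}, starting from the ball circumscribed about $X$. If the center $p$ is not in $\K$, use the separation oracle. Otherwise call Algorithm~\ref{alg} and keep the half-space $(g/\kappa-\delta)\cdot(z-p)\ge0$. Each step multiplies the volume by at most $e^{-1/(2n+2)}$. Stop when $g/\kappa=\delta$ or when the volume is below $1$, which takes $O(n^2\log(nB))$ steps. Return the point $y$ with the largest $f(y)-\delta\cdot y$ over all calls.

The set $S=(1-1/b)o+Q/b$ lies in $\K$ and has volume at least $1$. Hence in some call there is a point $z\in S$ with $(g/\kappa-\delta)\cdot(z-p)\le0$. Put $\phi(z)=\hat f(z)/\kappa-\delta\cdot z$. Since $y\in N(p)$, we have $\delta\cdot y\le(1-\lambda)\delta\cdot p+\lambda D$. So (\ref{eq:cut}) gives
\[
(1-\lambda)\phi(z)\le f(y)-\delta\cdot y+\lambda D.
\]
The function $\phi$ is concave and at least $-D$ on $Q$, so $\phi(z)\ge(1-1/b)\phi(o)-D/b$. Therefore
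\[
f(y)-\delta\cdot y\ge\frac{(1-\lambda)(1-1/b)}{\kappa}f(o)-\delta\cdot o-(\lambda+1/b)D.
\]
The claim follows from $1/\kappa\ge2-\kappa$, $\lambda+1/b\le3/\sqrt b$ and $w\ge\sqrt b$.\qed
\end{proof}

On $\{0,\dots,B\}^n$ take $b=\min\{B,\lfloor\eta^{-2/3}\rfloor\}$ and $\Lambda\le2b$. The loss is then $O(B^{-1/2}+\eta^{1/3})$, a bound that is trivial if $b<36$. On a box the number of queries can also be made linear in $n$.

\begin{theorem}\label{thm:linear}
Let $f\ge0$ be DR-submodular and $\eta$-concave, let $\K=X$, and let $36\le b\le\min_iB_i$. A deterministic algorithm achieves the ratio $1-6/\sqrt b-3b\eta$ with $O(nb^3\log b)$ queries.
\end{theorem}

\begin{proof}
Take $h_i=\lfloor B_i/b\rfloor$ and compute $G=\Delta f(h)^++\Delta f(\BB-h)^-$. Every chain point satisfies $h\le y^j\le\BB-h$, so every cut has $|g_i|\le G_i$. Lemma~\ref{lem:dr} gives $h\cdot G\le2\,\OPT$, and thus $\BB\cdot G\le4b\,\OPT$.

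Make $T=16b^3$ calls to Algorithm~\ref{alg}, starting at $p^1=\zero$. After call $t$, let $p_i^{t+1}$ be the projection of $p_i^t+s_ig_i^t$ onto $[0,B_i]$, where $s_i=B_i/(G_i\sqrt T)$. Coordinates with $G_i=0$ stay fixed and can be ignored. For an optimum $o$,
\[
2s_ig_i^t(o_i-p_i^t)\le(o_i-p_i^t)^2-(o_i-p_i^{t+1})^2+s_i^2G_i^2.
\]
Dividing by $2s_i$ and summing gives $\sum_tg^t\cdot(o-p^t)\le\sqrt T\,\BB\cdot G\le T\,\OPT/\sqrt b$. By (\ref{eq:cut}), some call has $\kappa f(y)\ge(1-\lambda)(1-1/\sqrt b)\OPT$. Finally, $\lambda\le3/\sqrt b$ and $\kappa\le1+2/\sqrt b+3b\eta$.\qed
\end{proof}

By Theorem~\ref{thm:pm}, both theorems apply to the profit whenever it is non-negative, which is also the setting of the $1/2$ guarantee in \cite{gu}. The next result needs neither this assumption nor large capacities.

\begin{corollary}\label{cor:profit}
Let $\sigma\ge0$ be monotone, DR-submodular and concave, for example the influence function of Section 4. Let $\delta\ge\zero$ and $0<\varepsilon\le1/2$. With $\mathrm{poly}(n,\log B,\log(1/\varepsilon))$ queries one can find a strategy $y$ such that for every strategy $o$,
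\[
\sigma(y)-\delta\cdot y\ge(1-\varepsilon)\sigma(o)-\delta\cdot o-\frac{16}{\varepsilon}\sum_s\delta_s.
\]
\end{corollary}

\begin{proof}
Let $b=\lceil25/\varepsilon^2\rceil$ and define $f(x)=\sigma(x\wedge\BB)$ on the box with sides $\max\{B_i,b\}$, where $\wedge$ is the coordinatewise minimum. Since $\sigma$ and $\hat\sigma$ are monotone, $f$ is DR-submodular and has the concave extension $\hat\sigma(x\wedge\BB)$. Apply Theorem~\ref{thm:main} with $Q=[0,b]^n$, and note that $3\sqrt b\le16/\varepsilon$. Replacing the output $y$ by $y\wedge\BB$ keeps its influence and does not raise its cost.\qed
\end{proof}

Without DR-submodularity the intervals no longer telescope along a chain. We replace the chain by a random point.

\begin{theorem}\label{thm:conc}
Let $f\ge0$ be concave and $n\ge3$. A randomized algorithm makes $\mathrm{poly}(n,\log B)$ queries, all in $\K$, and achieves the ratio $1-20\sqrt{(\ln n)/b}$ in expectation.
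\end{theorem}

\begin{proof}
Let $T=\sqrt{b/\ln n}$. We may assume $T\ge20$ and $h=\one$. Put $W=\lceil T\ln n\rceil+1$ and $\lambda=(2W+3)/b\le3/T$. Draw
\[
x=a+(W+1)\one+\tau,
\]
where the $\tau_i$ are independent with law $\pi(t)\propto e^{-|t|/T}$ on the integers $|t|\le W$. Then $x$ and all $x\pm\chi_i$ lie in $N(p)$. The normalizing sum is at least $\int_{-W}^We^{-|t|/T}dt\ge T$, so $\pi(W)\le\pi(W-1)\le1/(nT)$.

Let $U_i=f(x)-f(x-\chi_i)$ and $L_i=f(x+\chi_i)-f(x)$. Fix a supergradient $u(y)$ of $\hat f$ at each lattice point $y$. Then $L\le u(x)\le U$, so (\ref{eq:interval}) holds with $A=f(x)$. For $y\in N(p)$, the tangent plane at $y$ is non-negative at the corner of $X$ that minimizes it. With (\ref{eq:omega}) this gives
\begin{equation}\label{eq:l1}
\sum_i\omega_i|u_i(y)|\le f(y)\le\OPT.
\end{equation}

The supergradient inequalities at $x\mp\chi_i$ give $U_i\le u_i(x-\chi_i)$ and $L_i\ge u_i(x+\chi_i)$. Condition on all coordinates of $\tau$ except the $i$th, and write $u_i[t]$ for the value of $u_i$ at the point with $\tau_i=t$. Then
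\[
\E_{\tau_i}[U_i-L_i]\le\sum_{|t|\le W+1}\big(\pi(t+1)-\pi(t-1)\big)u_i[t].
\]
For $|t|<W$ the coefficient has absolute value at most $2\sinh(1/T)\pi(t)\le3\pi(t)/T$. The four other coefficients have absolute value at most $1/(nT)$. Multiply by $\omega_i$, average over the other coordinates, and sum over $i$. By (\ref{eq:l1}),
\[
\E[\omega\cdot(U-L)]\le\frac3T\,\E\sum_i\omega_i|u_i(x)|+n\cdot\frac{4\,\OPT}{nT}\le\frac{7\,\OPT}{T}.
\]

The quantity $\omega\cdot(U-L)$ is non-negative and can be computed with $2n+1$ queries. It is at most $14\,\OPT/T$ with probability at least $1/2$. Run the ellipsoid method of Theorem~\ref{thm:main} with $\delta=\zero$. At each feasible center, draw $O(\log(nB))$ samples, keep the one that minimizes $\omega\cdot(U-L)$, and use the cut of Lemma~\ref{lem:interval}. With probability at least $1-1/b$, all kept samples satisfy the bound. The volume argument then gives a kept sample with
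\[
f(x)\ge(1-\lambda)(1-1/b)\OPT-14\,\OPT/T\ge(1-18/T)\OPT.
\]
Since $1/b\le1/T$, the theorem follows.\qed
\end{proof}

Unlike Theorem~\ref{thm:main}, this result cannot tolerate a fixed $\eta\in(0,1]$. The standard example (cf.\ \cite{sv}) takes random signs $\xi$ and $t(x)=\xi\cdot(2x/B-\one)/n$. Let $f=1$ where $|t|\le\eta/3$, and $f=1+t$ elsewhere. This function is $\eta$-concave and has maximum $2$, but a fixed query returns $1$ except with exponentially small probability.

\section{Lower Bounds}

Both lower bounds use the following standard fact.

\begin{lemma}\label{lem:hide}
Let $f_0$ be fixed, and let $f$ be a random function with values in $[0,M]$. Suppose that $\Pr[f(x)\ne f_0(x)]\le\epsilon$ for each lattice point $x$, and that $f_0\ge0$. Then every randomized algorithm with at most $t$ queries has expected value at most $\max f_0+(t+1)\epsilon M$.
\end{lemma}

\begin{proof}
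Fix the random bits and run the algorithm on $f_0$. Except with probability $(t+1)\epsilon$, the function $f$ agrees with $f_0$ at all queries and at the output. In that case the run on $f$ is the same.\qed
\end{proof}

Notation introduced below is local to each subsection.

\subsection{Concave DR-submodular Functions}

\begin{theorem}\label{thm:hard}
There is an absolute constant $c>0$ with the following property. Fix $B\ge2$ and $\eta\in[0,1]$. Any randomized algorithm that achieves the ratio $1-c(B^{-1/2}+\eta^{1/3})$ for non-negative $\eta$-concave DR-submodular functions on $\{0,\dots,B\}^n$ needs $e^{\Omega_{B,\eta}(n)}$ queries for large even $n$.
\end{theorem}

A concave function has a positive slope towards any better point, so the optimum cannot simply be hidden behind a flat region. We build two smooth functions instead. One is concave and has this slope. The other is DR-submodular and has no such slope at the points that an algorithm can find. For a suitable choice of scale, the two coincide on the lattice.

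Let $N=\lfloor B/2\rfloor$, $R=\min\{\sqrt N,\eta^{-1/3}\}\ge1$ and $s=R/N$. Rescale each coordinate by $k\mapsto s(k-N)$. The lattice becomes a grid of spacing $s$ in $[-R,2R]^n$. Choose a uniformly random set $A$ of $n/2$ coordinates. Put $\xi_i=1$ on $A$ and $\xi_i=-1$ off $A$, and let $z_i=\xi_ix_i$. The hidden solution is the grid point $x=R\xi$. We write $\E_i$ for the average over all coordinates, and $C,c_0$ for positive absolute constants that may change from line to line.

With $\rho(t)=\sqrt{1+t^2}$, define the convex function
\[
P(x)=\E\,\rho(x_i+x_{i'}+x_j+x_{j'})=\E\,\rho(z_i+z_{i'}-z_j-z_{j'}),
\]
where $i,i'\in A$ and $j,j'\notin A$ are independent and uniform. It is constant along $\xi$.

We measure progress along $\xi$ by a robust mean in the sense of Huber \cite{hub}. Fix three smooth functions:
\begin{itemize}
\item $\varphi$ is odd and non-decreasing, equals $t$ on $[-1,1]$, and is constant on $[2,\infty)$;
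\item $\beta$ takes values in $[0,1]$, vanishes outside $[-1,1]$, and has $\beta(0)=1$;
\item $\vartheta$ takes values in $[0,1]$, vanishes on $(-\infty,3/4]$, and has $\vartheta(1)=1$.
\end{itemize}
Call $x$ \emph{clustered} if some $d$ satisfies
\begin{equation}\label{eq:root}
\E_i\,\varphi(z_i-d)=0\qquad\text{and}\qquad W:=\E_i\,\beta(z_i-d)>1/2.
\end{equation}
In that case $\E_i\varphi'(z_i-d)\ge W>1/2$, so the root $d$ is unique. It lies between the smallest and largest $z_i$, so $|d|\le2R$. By the implicit function theorem, the clustered points form an open set on which $d$ and $W$ are smooth. Put
\begin{gather*}
V=\vartheta(W),\qquad g(t)=2t-t^2,\qquad G(d)=g(d/R)-\frac{\sin(2\pi Rd)}{\pi R^2},\\
U=\E_i\,\frac{\beta(z_i-d)\sin(2\pi R(z_i-d))}{\pi R^2}.
\end{gather*}
Note that $G(0)=G'(0)=0$. On $[-2R,2R]$ we have $|G|\le9$ and $|G'|,|G''|\le C$. For a constant $\gamma>0$ define
\[
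F=-P+\gamma V^2G(d),\qquad\tilde F=-P+\gamma V^2\big(g(d/R)+U/W\big)
\]
at clustered points, and $F=\tilde F=-P$ elsewhere. The added terms are supported on $\{W\ge3/4\}$, a closed set contained in the open set of clustered points. So both functions are smooth.

\begin{lemma}\label{lem:two}
For a small enough absolute constant $\gamma\le1/10$, the following hold on $[-R,2R]^n$.
\begin{enumerate}
\item[(a)] All second partial derivatives of $F$ with respect to $x$ are non-positive.
\item[(b)] $\tilde F$ is concave.
\item[(c)] $|F-\tilde F|\le\gamma/R^2$. If $R=\sqrt N$, then $F=\tilde F$ on the grid.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (c). The bound follows from $|U|\le W/(\pi R^2)$. If $R=\sqrt N$ then $s=1/R$, so every $Rz_i$ is an integer on the grid. Hence $U=-W\sin(2\pi Rd)/(\pi R^2)$, and the two functions agree.

The function $-P$ satisfies (a) and (b), so we need only consider a point with $W\ge3/4$. Let $I=\{i:|z_i-d|\le2\}$. Then $|I|\ge3n/4$, so $I$ contains at least half of $A$ and at least half of its complement. For a direction $v$ in the $z$-coordinates, let $d'[v]$ be the directional derivative, and put
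\[
\tilde v_i=v_i-d'[v],\qquad\|v\|^2=\frac1n\sum_{i\in I}\tilde v_i^2,\qquad m_{ij}=1_{i,j\in I}\Big(\frac1{n^2}+\frac{1_{i=j}}n\Big).
\]

\emph{Upper bounds on the added terms.} Both $W$ and $U$ have the form $S=\E_i\,a(z_i-d)$, where $a$ vanishes outside $[-1,1]$ and $|a|,|a'|,|a''|\le C$ uniformly in $R\ge1$. A subscript $i$ will denote evaluation at $z_i-d$. Differentiating (\ref{eq:root}) and $S$ gives
\begin{align*}
d'[v]&=\frac{\E_i\,\varphi_i'v_i}{\E_i\,\varphi_i'},&
d''[v,u]&=\frac{\E_i\,\varphi_i''\tilde v_i\tilde u_i}{\E_i\,\varphi_i'},\\
S'[v]&=\E_i\,a_i'\tilde v_i,&
S''[v,u]&=\E_i\,a_i''\tilde v_i\tilde u_i-d''[v,u]\,\E_i\,a_i'.
\end{align*}
Only indices in $I$ contribute, and the denominators are at least $3/4$. Therefore
\begin{align}
|S'[v]|&\le C\|v\|,& |d''[v,v]|,\ |S''[v,v]|&\le C\|v\|^2,\label{eq:dir}\\
|\partial_id|,\ |\partial_iS|&\le C\,1_{i\in I}/n,& |\partial_{ij}d|,\ |\partial_{ij}S|&\le Cm_{ij}.\label{eq:entry}
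\end{align}
The bounds (\ref{eq:entry}) hold in the $x$-coordinates as well, since these differ only by signs.

\emph{Proof of (a).} Whenever all four indices in the definition of $P$ lie in $I$, the argument of $\rho$ lies in $[-8,8]$, where $\rho''\ge c_0$. For $i,j\in I$, the probability that this happens and that the tuple contains $i$ and $j$ is at least $c_0m_{ij}$. All other tuples contribute non-negatively in the $x$-coordinates. So $\partial_{ij}P\ge c_0m_{ij}$ for all $i,j$. By (\ref{eq:entry}) and the chain rule, $|\partial_{ij}(V^2G(d))|\le Cm_{ij}$. This proves (a) for small $\gamma$.

\emph{Proof of (b).} Let $e_1,e_2$ and $\sigma_1^2,\sigma_2^2$ be the means and variances of $v_i$ over $I\cap A$ and over $I\setminus A$. Keeping only the tuples inside $I$, we get
\[
P''[v,v]\ge c_0\big(2\sigma_1^2+2\sigma_2^2+4(e_1-e_2)^2\big)\ge c_0\operatorname{Var}_{i\in I}(v_i).
\]
The number $d'[v]$ is an average of the $v_i$, $i\in I$, with weights at most $C/n$. It therefore differs from their mean by at most $C\operatorname{Var}_{i\in I}(v_i)^{1/2}$. It follows that $P''[v,v]\ge c_0\|v\|^2$.

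The term $V^2U/W$ is a fixed smooth function of $(U,W)\in[-1,1]\times[3/4,1]$. By (\ref{eq:dir}), its second derivative along $v$ is at most $C\|v\|^2$. For the remaining term put $e=d'[v]/R$. Its second derivative along $v$ is
\begin{align*}
&(V^2)''g+4VV'g'e+V^2g'd''/R-2V^2e^2\\
&\qquad\le C\|v\|^2+C\|v\|\,|Ve|-2(Ve)^2\le C\|v\|^2,
\end{align*}
where $g$ and $g'$ are evaluated at $d/R\in[-2,2]$. This proves (b) for small $\gamma$.\qed
\end{proof}

Next we hide $A$. Let $F_0(x)=-\E\,\rho(x_{i_1}+x_{i_2}+x_{i_3}+x_{i_4})$, with independent indices uniform over all coordinates. This function is DR-submodular, is at most $-1$, and does not depend on $A$. From now on $\Delta_i$ denotes a difference over one grid step.

\begin{lemma}\label{lem:cutoff}
Fix $\epsilon>0$. For all large even $n$ there is a function $F_1$ on the grid, lying pointwise between $F$ and $F_0$, such that:
\begin{enumerate}
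\item[(a)] $F_1(R\xi)=F(R\xi)$;
\item[(b)] $|\Delta_i(F_1-F)|\le\epsilon/n$ for all $i$, and $\Delta_i\Delta_jF_1\le\epsilon/n^2$ for all $i\ne j$;
\item[(c)] for each fixed $x$, $\Pr_A[F_1(x)\ne F_0(x)]\le e^{-\Omega_{B,R,\epsilon}(n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu,\mu'\in\mathbb{R}^{B+1}$ be the empirical distributions of the values $x_i$ on $A$ and off $A$. Then $F=\Psi(\mu,\mu')$ for a function $\Psi$ that does not depend on $n$. The implicit function theorem shows, as before, that $\Psi$ is smooth on the product of the two simplices.

If $\mu=\mu'$, then $d=0$ is a root in (\ref{eq:root}), because $\varphi$ is odd. Since $G(0)=G'(0)=0$, the term $V^2G(d)$ and its first derivatives vanish whenever $\mu=\mu'$. In particular $F_0=\Psi(\bar\mu,\bar\mu)$, where $\bar\mu=(\mu+\mu')/2$. The polynomial $P$ is symmetric in $\mu$ and $\mu'$. So $H=F-F_0$, as a function of $(\mu,\mu')$, also vanishes together with its first derivatives whenever $\mu=\mu'$. With $r=\|\mu-\mu'\|_2$, Taylor's theorem gives
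\[
|H|=O(r^2),\qquad\|\nabla H\|=O(r).
\]
Here and in the rest of the proof, $O(\cdot)$ hides constants that depend only on $B$ and $R$.

For $\epsilon'\in(0,1)$ choose a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on some interval $[0,r_0]$ with $r_0>0$, vanishes on $[\epsilon',\infty)$, and satisfies $|r\zeta'(r)|,|r^2\zeta''(r)|\le\epsilon'$. A sufficiently slow transition in the variable $\ln r$ has these properties \cite{von}. Put $Z=\zeta(r)$ and
\[
F_1=F-ZH=(1-Z)F+ZF_0.
\]
At $x=R\xi$ we have $r=\sqrt2$, which gives (a). Hoeffding's inequality for sampling without replacement, applied to each of the $B+1$ values, gives $\Pr_A[r>r_0]\le e^{-\Omega(n)}$. This proves (c).

The product rule gives $\nabla(ZH)=O(\epsilon')$ and $\nabla^2(ZH)=Z\nabla^2H+O(\epsilon')$. One grid step moves $(\mu,\mu')$ by a vector of length $O(1/n)$, so $\Delta_i(ZH)=O(\epsilon'/n)$. For $i\ne j$, the four points in $\Delta_i\Delta_j$ form a parallelogram in the variables $(\mu,\mu')$. Expanding each function to second order at its base point, we get
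\[
\Delta_i\Delta_jF_1=(1-Z)\Delta_i\Delta_jF+Z\,\Delta_i\Delta_jF_0+O(\epsilon'/n^2)+O_{\epsilon'}(n^{-3}).
\]
The first two terms are non-positive. Taking $\epsilon'$ small and then $n$ large proves (b).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Let $\alpha=\gamma/(8R^2)$ and $Y(x)=(\E_ix_i)^2+\E_ix_i^2$. Apply Lemma~\ref{lem:cutoff} with $\epsilon=\alpha s^2$, and define
\[
f=11R+F_1-\alpha Y,\qquad f_0=11R+F_0-\alpha Y.
\]
Both $P$ and $-F_0$ lie in $[1,9R]$, while $|\gamma V^2G|\le0.9$ and $0\le\alpha Y\le0.1$. Hence $R\le f\le11R$ and $0\le f_0\le11R-1$.

\emph{DR-submodularity.} For $i\ne j$ we have $\Delta_i\Delta_jF_1\le\alpha s^2/n^2$ and $\Delta_i\Delta_jY=2s^2/n^2$. Also $\Delta_i\Delta_iF_1\le\Delta_i\Delta_iF+2\alpha s^2/n\le2\alpha s^2/n$ and $\Delta_i\Delta_iY\ge2s^2/n$. So $f$ is DR-submodular.

\emph{Concavity.} Let $J=F_1-F$. For grid points $x,y$, each $|y_i-x_i|/s$ is an integer, so
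\[
|J(y)-J(x)|\le\alpha s\,\E_i|y_i-x_i|\le\alpha\,\E_i(y_i-x_i)^2.
\]
Consequently, at each grid point $x$, the function $J-\alpha\E_ix_i^2$ has an affine majorant on the grid that is tight at $x$, with slope $-2\alpha x/n$. The minimum of these majorants is a concave extension. By Lemma~\ref{lem:two}(b), the function
\[
f+\tilde F-F=11R+\tilde F+(J-\alpha\E_ix_i^2)-\alpha(\E_ix_i)^2
\]
is therefore concave. If $R=\sqrt N$, it equals $f$ on the grid. Otherwise $R^{-3}=\eta$, and adding $\gamma/R^2$ to it gives a concave function between $f$ and $f+2\gamma/R^2\le(1+\eta)f$. In both cases $f$ is $\eta$-concave.

\emph{The gap.} At $x=R\xi$ we have $P=1$, $d=R$, $V=1$, $G(d)\ge1-1/\pi$ and $Y=R^2$. So $f(R\xi)\ge11R-1+\gamma/2$. By Lemmas~\ref{lem:hide} and \ref{lem:cutoff}(c), an algorithm with $e^{\nu n}$ queries has expected value at most $11R-1+o(1)$, if $\nu=\nu(B,\eta)>0$ is small enough. Its loss is thus at least $\gamma/(22R)-o(1)$. Finally, $1/R\ge(B^{-1/2}+\eta^{1/3})/2$.\qed
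\end{proof}

Monotonicity does not help.

\begin{corollary}
For monotone concave DR-submodular functions and polynomially many queries, the loss $\Omega(1/\sqrt b)$ is unavoidable under a cardinality constraint. As $\varepsilon\to0$, the coefficient $16/\varepsilon$ in Corollary~\ref{cor:profit} cannot be replaced by $o(1/\varepsilon)$.
\end{corollary}

\begin{proof}
Take $\eta=0$, so that $R=\sqrt N$ and $s=1/R$. We have $|\partial_iP|\le4/n$, so (\ref{eq:entry}) and Lemma~\ref{lem:cutoff}(b) give $|\Delta_if|\le C/(Rn)$. Return to integer coordinates $k$, and let $\delta_i=C/(Rn)$ and $\sigma(k)=f(k)+\delta\cdot k$. Then $\sigma$ is monotone, concave and DR-submodular, and $0\le\sigma=O(R)$.

The constraint $\sum_ik_i\le nN$ contains a cube of side $b=N$, and the hidden solution $o$ meets it with equality. So the additive gap $\gamma/2-o(1)$ persists for $\sigma$, and the loss is $\Omega(1/R)$.

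For the second claim, the profit is $f$ itself. A guarantee with coefficient $t$ requires $\varepsilon\sigma(o)+t\sum_i\delta_i\ge\gamma/3$, that is, $\varepsilon R+t/R\ge c_0$. Choosing $N$ so that $c_0/4\le\varepsilon R\le c_0/2$ gives $t=\Omega(1/\varepsilon)$.\qed
\end{proof}

\subsection{Concave Functions}

\begin{theorem}\label{thm:hardconc}
There is an absolute constant $c>0$ such that for all large $n$ and all $B\le n^{1/5}$, no randomized algorithm with $e^{n^{1/5}}$ queries achieves the ratio $1-c\min\{1,\sqrt{(\ln n)/B}\}$ for non-negative concave functions on $\{0,\dots,B\}^n$.
\end{theorem}

We start from a symmetric function and tilt its tangent planes towards a hidden corner, as far as the lattice allows. Let $k=\sqrt n$, $T=\max\{1,\sqrt{B/\ln n}\}$ and $\psi(t)=T\ln(1+e^{t/T})$. Let $\bar x$ be the mean of the coordinates of $x$, and define
\[
\Phi(x)=\min_{t\in\mathbb{R}}\Big\{t+\frac1k\sum_i\psi(x_i-t)\Big\},\qquad f_0(x)=B+\Phi(\zero)+\bar x-\Phi(x).
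\]
The function $\Phi$ is monotone and satisfies $\Phi(x+t\one)=\Phi(x)+t$. With Jensen's inequality this gives $\Phi(\zero)+\bar x\le\Phi(x)\le\Phi(\zero)+B$. So $0\le f_0\le B=f_0(\zero)$.

For a lattice point $x$ with minimizer $t$, put $\ell_i=\psi'(x_i-t)\in(0,1)$ and $\nu_i=\ell_i(1-\ell_i)=T\psi''(x_i-t)$. Optimality of $t$ means that $\sum_i\ell_i=k$.

\begin{lemma}\label{lem:tilt}
Suppose that $\sum_ie_i=0$ and $|e_i|\le\nu_i/(16T)$ for all $i$. Then the affine function
\[
A_x(y)=f_0(x)+\Big(\frac{\one}{n}-\frac{\ell+e}{k}\Big)\cdot(y-x)
\]
is at least $f_0(y)$ at every lattice point $y$.
\end{lemma}

\begin{proof}
Let $t'$ be the minimizer for $y$. Put $v_i=y_i-x_i-(t'-t)$ and
\[
D_i=\psi(x_i-t+v_i)-\psi(x_i-t)-\ell_iv_i\ge0.
\]
Then $k(\Phi(y)-\Phi(x))=\ell\cdot(y-x)+\sum_iD_i$, so we must show that $\sum_iD_i\ge e\cdot(y-x)$.

Since $|(\ln\psi'')'|\le1$, we have $\psi''\ge\nu_i/(2T)$ within distance $1/2$ of $x_i-t$. By convexity, $D_i\ge\nu_i|v_i|/(8T)$ whenever $|v_i|\ge1/2$. Let $r$ be an integer nearest to $t'-t$, and let $a_i=y_i-x_i-r\in\mathbb{Z}$. If $a_i\ne0$, then $|v_i|\ge|a_i|/2\ge1/2$. Thus $D_i\ge e_ia_i$ for every $i$. Finally, $e\cdot a=e\cdot(y-x)$ because $\sum_ie_i=0$.\qed
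\end{proof}

\begin{proof}[of Theorem~\ref{thm:hardconc}]
Draw $\xi$ uniformly from $\{\pm1\}^n$, and let $o=B(\one+\xi)/2$ and $\alpha=n^{-1/8}$. Call $x$ \emph{balanced} if
\[
|\ell\cdot\xi|\le\alpha k,\qquad|\nu\cdot\xi|\le\alpha k,\qquad|\one\cdot\xi|\le\alpha n.
\]
Since $\sum_i\nu_i^2\le\sum_i\ell_i^2\le k$, Hoeffding's inequality shows that a fixed $x$ fails to be balanced with probability at most $6e^{-n^{1/4}/2}$. The entries of the slope of $A_x$ sum to zero. So for balanced $x$,
\begin{equation}\label{eq:tilt}
A_x(o)\ge A_x(\zero)-\alpha B-\frac{B}{2k}\,e\cdot\xi.
\end{equation}
We choose $e$ in one of two ways.

\textbf{Case 1:} $\sum_i\nu_i\ge k/4$. Let $m=\nu\cdot\xi/\sum_i\nu_i$, so that $|m|\le4\alpha\le1/2$. Take $e_i=-\nu_i(\xi_i-m)/(32T)$. Lemma~\ref{lem:tilt} applies and gives $A_x(\zero)\ge B$. Also
\[
-e\cdot\xi=\frac{(1-m^2)\sum_i\nu_i}{32T}\ge\frac{k}{200T}.
\]
By (\ref{eq:tilt}), $A_x(o)\ge B+B/(400T)-\alpha B$.

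\textbf{Case 2:} $\sum_i\nu_i<k/4$. Take $e=\zero$. Let $H$ be the binary entropy in nats, so that $a\ln(1/a)\le H(a)\le a+a\ln(1/a)$. The identity $\psi(u)-u\psi'(u)=TH(\psi'(u))$ gives
\[
\Phi(x)-\frac{\ell\cdot x}{k}=\frac Tk\sum_iH(\ell_i),\qquad\Phi(\zero)=\frac{Tn}{k}H(k/n)\ge\frac T2\ln n.
\]
We have $\sum_i\min\{\ell_i,1-\ell_i\}\le2\sum_i\nu_i<k/2$. By symmetry and concavity of $H$,
\[
\sum_iH(\ell_i)\le nH\Big(\frac{k}{2n}\Big)\le\frac k2\big(1+\ln(2\sqrt n)\big).
\]
For large $n$ it follows that
\[
A_x(\zero)=B+\Phi(\zero)-\Phi(x)+\frac{\ell\cdot x}{k}\ge B+\frac T5\ln n\ge B+\frac{B}{5T}.
\]
By (\ref{eq:tilt}), $A_x(o)\ge B+B/(5T)-\alpha B$.

Since $\alpha T\le n^{-1/40}$, both cases give $A_x(o)\ge B+B/(500T)$ for large $n$. Let $f$ be the minimum of the constant $2B$ and of all $A_x$ with $x$ balanced. Then $f$ is concave. At lattice points $f\ge f_0\ge0$, with $f=f_0$ at balanced points. Also $f(o)\ge B+B/(500T)$. By Lemma~\ref{lem:hide}, the algorithm has expected value at most $B+o(B/T)$. Its loss is therefore $\Omega(1/T)$, and $1/T=\min\{1,\sqrt{(\ln n)/B}\}$.\qed
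\end{proof}

\section{Conclusions}

The ratio $1/2$ is not the limit for the class that contains the bipartite profit function. For concave DR-submodular functions, the optimal loss with integer queries is $\Theta(1/\sqrt B)$, whereas fractional queries would give at most $1/B$. Diminishing returns play two roles: they remove a factor $\sqrt{\log n}$ that is otherwise necessary, and they make the guarantee robust to approximate concavity.

Two questions remain. Our bounds match only up to constant factors, and the ratio in Theorem~\ref{thm:main} exceeds $1/2$ only for $b>100$, so the optimal ratio for small capacities is unknown. Also, our hard functions do not come from bipartite networks, so a faster rate may be possible for that particular model.

\end{document}
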